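# The Exact Tradeoff of Caching with Placement Cost for Large Libraries and Cost Exponents up to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching lowers peak traffic, but the caches must first be filled, at a price. AlHassoun, Alotaibi, El Gamal and El Gamal proposed a model in which placing a bit at $r$ of the $K$ users costs $\rho r^\alpha$, memory is unlimited, and demands are worst case. They optimized over schemes of Maddah-Ali–Niesen type. We prove that no code, linear or nonlinear, does better when $\alpha\le 1/2$ and the library has $N\ge 6K^2(K+1)$ files. This determines the entire tradeoff between placement cost and delivery rate, for every number of users and every $\rho>0$. For $1/2<\alpha\le1$ and the same library sizes, we determine the first edge of the tradeoff and all later edges between caching types at least $(1-\frac1{2\alpha})(K-2)$. The other edges are not settled here.

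## I. Introduction

Caching moves traffic from busy hours to quiet ones. Maddah-Ali and Niesen [1] showed that it also creates multicast opportunities: if every bit is stored by $t$ of $K$ users, any demands can be served at rate $(K-t)/(t+1)$. Their model limits storage and lets the server fill the caches for free. AlHassoun *et al.* [2], [3] asked how much of the gain survives when this traffic is charged. In their model, a placement transmission to $r$ users costs $\rho r^\alpha$ per bit. The exponent describes the placement network, from a shared medium at $\alpha=0$ to separate unicasts at $\alpha=1$. The value $\alpha=1/2$ is natural for planar multihop networks, where a tree reaching $r$ random receivers has length of order $\sqrt r$ (see, e.g., [4]).

The optimization in [2], [3] covers only schemes that place uncoded subfiles and deliver their XORs. It does not say whether placing coded data would be cheaper. At $\alpha=1$ the cost is proportional to total memory, and this becomes the classical question about coded placement. There, the scheme of [1] is optimal among uncoded placements for $N\ge K$ [5], [6], but coding helps for small libraries [7], [8]. For unrestricted codes and large libraries, Yu, Maddah-Ali and Avestimehr [9] proved optimality within a factor of 2. They also proved exact optimality for $t\le1$ and for $t\ge\lceil(K-3)/2\rceil$, which gives the whole curve for $K\le5$. See [10], [11] for related converses and [12] for a recent account. To our knowledge, no published converse determines the whole curve for a general number of users at any fixed $\alpha>0$.

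Here we give such a converse for all $\alpha\le1/2$, when $N\ge6K^2(K+1)$. It shows that the linear program of [3] gives the information-theoretic optimum. This includes the architecture limited regime of [3], in which the whole library is placed using two subfile types.

Both of our starting inequalities come from [9], and the first also appears in [10]. The first becomes stronger when the caches mix different files, while the second becomes weaker. Our contribution is a way to make these effects cancel. We apply the second inequality after revealing a random number of caches, and use the first to account for the revealed caches. With suitable weights, the gain from one inequality covers the loss in the other, and the result is exact.

## II. System Model

A service provider (SP) holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits, and serves $K\ge2$ users with unlimited memory. We write $[j]=\{1,\dots,j\}$ and $\mathcal K=[K]$, and use index sets as subscripts for tuples.

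**Placement cost function:** As in [3], each bit sent to a group of $r$ users during placement costs
$$c_r=\rho r^\alpha,\qquad \rho>0,\quad \alpha\in[0,1].$$
Delivery takes place over one shared error-free link. We put no restriction on the encoding or decoding functions.

## III. Problem Formulation

### A. Placement Phase

For every nonempty $S\subseteq\mathcal K$, the SP sends the users in $S$ a message $Y_S$, which is an arbitrary function of the library. User $k$ stores $Z_k=(Y_S:k\in S)$. The *load of type $t$* and the placement cost are
$$y_t=\frac1{NF}\sum_{|S|=t}|Y_S|,\qquad R_o(\boldsymbol y)=N\sum_{t=1}^K c_ty_t,$$
where $|Y_S|$ is the length in bits. The messages may be dependent, so $\sum_t y_t$ may exceed one.

### B. Delivery Phase

Given demands $D\in[N]^K$, the SP broadcasts a function $X_D$ of the library with at most $R_pF$ bits. User $k$ must recover $W_{D_k}$ from $(Z_k,X_D,D)$. A pair $(\boldsymbol y,R_p)$ is *achievable* if it is the limit of the parameters of codes with $F\to\infty$ and vanishing error probability for every $D$. Our converse uses only demands with distinct entries, so it also holds under the worst case convention of [3].

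### C. Optimization Problem

The tradeoff is
$$R^*(C)=\inf\{R_p:(\boldsymbol y,R_p)\text{ is achievable and }R_o(\boldsymbol y)\le C\}.$$
The problem posed in [3] is to minimize $R_p$ subject to $R_o\le R_p$. We denote its value over all codes by $P^*$.

The scheme of type $t\in\mathcal K$ from [1] has $y_t=1$ and no other load. It achieves
$$(R_o,R_p)=(Nc_t,b_t),\qquad b_t=\frac{K-t}{t+1}.$$
Placing nothing achieves $(0,K)$, and splitting the files achieves convex combinations.

Let $t^*$ be the largest maximizer of $t^{1-\alpha}/(t+1)$ over $\mathcal K$. Let $R_u(C)$ be the polygon through $(0,K)$ and the points $(Nc_t,b_t)$, $t=t^*,\dots,K$, extended by zero for $C\ge Nc_K$. Then $R^*\le R_u$.

## IV. Main Result

**Theorem 1.** *Let $N\ge6K^2(K+1)$.*

1. *If $\alpha\le1/2$, then $R^*(C)=R_u(C)$ for every $C\ge0$.*
2. *For any $\alpha\in[0,1]$, the same equality holds for $C\le Nc_{t^*}$. It also holds for $C\ge Nc_t$ whenever $t^*\le t\le K$ and*
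$$2\alpha(K-2-t)\le K-2. \tag{1}$$

We deduce this from a family of inequalities that does not involve the cost function.

**Theorem 2.** *Let $N\ge6K^2(K+1)$. Let $n\in\{2,\dots,K\}$, and let $\ell\ge1$ be a real number with*
$$\ell(K-2n)\le n(K-2). \tag{2}$$
*Then every achievable $(\boldsymbol y,R_p)$ satisfies*
$$R_p+A\sum_{t=1}^K\frac{t}{t+\ell}\,y_t\ \ge\ \theta, \tag{3}$$
*where*
$$A=\frac{(K+1)(n+\ell)(n+\ell-1)}{\ell\,n(n+1)},\qquad \theta=\frac{(K+1)(n+2\ell-1)}{\ell(n+1)}-1 .$$

Condition (2) always holds for $\ell\le n$. Substitution shows that the schemes of types $n-1$ and $n$ meet (3) with equality:
$$b_t+A\frac t{t+\ell}=\theta,\qquad t\in\{n-1,n\}. \tag{4}$$

**Proof:** Subsections A–C prove Theorem 2, and Subsection D proves Theorem 1.

We first make two standard reductions. Following [11], split each file into $K!\,N!$ parts and use a differently relabeled copy of the code on each part. This preserves $(\boldsymbol y,R_p)$ and makes all joint entropies invariant under relabeling of users and files. Next, divide all entropies by $F$ and pass to a subsequence on which they converge.

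The limit, still denoted by $H$, obeys the Shannon inequalities. Every variable is a function of the library, and $H(W_{\mathcal B})=|\mathcal B|$. Moreover,
$$H(Y_S)\le \frac{Ny_{|S|}}{\binom K{|S|}},\qquad H(X_D)\le R_p,\qquad H(W_{D_k}\mid Z_k,X_D)=0,$$
where the last relation follows from Fano's inequality.

### A. Two bounds on the delivery rate

For $0\le k\le K$, define
$$G_k(j)=H(W_{[N]}\mid Z_{[k]},W_{[j]}),\qquad g_k(j)=G_k(j-1)-G_k(j)=H(W_j\mid Z_{[k]},W_{[j-1]}).$$
By symmetry, $g_k(j)$ is nonincreasing in $j$. Thus $G_k$ is convex, with $G_k(N)=0$. Put
$$r_k=R_p-\sum_{i=1}^k g_i(i). \tag{5}$$

The first claim is the argument of [9, Lemma 2], with the remainder kept.

**Claim 1.** *If $D$ has distinct entries and $\mathcal A$ is a set of $k$ users, then $H(X_D\mid Z_{\mathcal A},W_{D(\mathcal A)})\le r_k$. In particular, $r_k\ge0$.*

*Proof.* By symmetry, take $\mathcal A=[k]$ and $D_i=i$. Since user $i$ decodes $W_i$,
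$$H(X_D\mid Z_{[i-1]},W_{[i-1]})\ge H(X_D\mid Z_{[i]},W_{[i-1]})=g_i(i)+H(X_D\mid Z_{[i]},W_{[i]}).$$
Sum over $i\le k$. ∎

The next claim bounds this remainder from below. Its case $k=1$ is essentially the inequality behind [9, Theorem 4]. We need it conditioned on other caches, when the files are no longer independent, so we give a full proof. Write
$$v_k=K-n-k+1 .$$

**Claim 2.** *Let $1\le k\le K-n$ and $v=v_k$. If $N=\beta+vB$ with integers $\beta\ge K$ and $B\ge1$, then*
$$\frac{n(n+1)}2\,B\,r_k\ \ge\ nG_k(\beta)+\sum_{a=0}^{v-1}\big[G_k(\beta+aB)-G_{k-1}(\beta+aB)\big]. \tag{6}$$

*Proof.* Let $H'$ denote entropy conditioned on $(Z_{[k-1]},W_{[\beta]})$. Divide the other files into consecutive blocks $V_1,\dots,V_v$ of $B$ files each, and let $V$ be their union. Give the $v+n$ users $k,\dots,K$ new labels $u=1-n,\dots,v$, and call their caches $\tilde Z_u$.

Consider rounds $j=0,\dots,n-1$, each consisting of $B$ demand vectors. User $u$ is *active* in round $j$ if $1\le u+j\le v$. In the $i$th demand vector of that round, an active user $u$ requests the $i$th file of $V_{u+j}$. Every other user, including users $1,\dots,k-1$, requests the file whose index is its original label. Each demand vector has distinct entries.

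Let $T_j$ collect the broadcasts of rounds $0,\dots,j$, with $T_{-1}$ empty, and set
$$f_u(j)=H'(\tilde Z_u\mid T_{j-1},V_{<u+j}).$$
If $u$ is active in round $j$, it decodes $V_{u+j}$ from $(\tilde Z_u,T_j)$. Hence
$$f_u(j)\ge H'(\tilde Z_u\mid T_j,V_{<u+j})=H'(V_{u+j}\mid T_j,V_{<u+j})+f_u(j+1).$$
The active rounds of $u$ form an interval, possibly empty, starting at $j_u=\max(0,1-u)$. In each round, every block is requested by exactly one user. Telescoping and summing over $u$, the chain rule gives
$$\sum_u f_u(j_u)\ge\sum_{j=0}^{n-1}H'(V\mid T_j). \tag{7}$$

For $u=a+1\ge1$, we have
$$f_u(0)=G_{k-1}(\beta+aB)-G_k(\beta+aB).$$
For $u=-j$ with $0\le j\le n-1$, the user is inactive in rounds $0,\dots,j$. Claim 1, applied to this user together with users $1,\dots,k-1$, gives $H'(T_j\mid\tilde Z_u)\le(j+1)Br_k$. Therefore
$$f_u(j+1)=H'(V\mid T_j)-H'(V\mid T_j,\tilde Z_u)\le H'(V\mid T_j)-G_k(\beta)+(j+1)Br_k .$$
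Substitute these expressions in (7) and cancel the terms $H'(V\mid T_j)$. ∎

### B. The effect of coding across files

If no message mixes different files, then every $G_k$ is linear. We now measure how far $G_k$ is from being linear. Put $N'=N-K$ and
$$h_k=\frac{G_k(K)}{N'},\qquad E_k(x)=h_k(N'-x)-G_k(K+x),\qquad x=0,\dots,N'.$$
Extend $E_k$ to $[0,N']$ by linear interpolation. It is concave and vanishes at both ends. Note that $h_0=1$ and $E_0=0$. Define
$$\delta_k=g_k(k)-h_k\quad(k\ge1),\qquad \eta_k=\frac2{N'^2}\int_0^{N'}E_k(x)\,dx .$$
Since $E_k(1)=g_k(K+1)-h_k\le\delta_k$, concavity gives
$$0\le E_k(x)\le\delta_kx,\qquad 0\le\eta_k\le\delta_k. \tag{8}$$

The quantity $\delta_k$ is a gain in (5), and $\eta_k$ will be a loss in (6). With the convention $h_{K+1}=0$, let
$$\Lambda_k=v_k(v_k+2n+1)h_k-v_k(v_k+1)h_{k-1},\qquad 1\le k\le K+1 .$$
For $k>K-n$ we have $-n\le v_k\le0$, and hence $\Lambda_k\le0$.

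**Claim 3.** *For $1\le k\le K-n$,*
$$n(n+1)\,r_k\ \ge\ \Lambda_k-v_k^2\,\eta_k+v_k(v_k-1)\,\eta_{k-1}-\delta_k/3 .$$

*Proof.* Write $v=v_k$, $B=\lfloor N'/v\rfloor$ and $e=N'-vB$. Then $0\le e\le K-3$ and $B\ge6K(K+1)-1$. In particular, $e\le B$ and
$$2(n+v+1)\,\frac eB\le 2(K+1)\frac eB\le\frac13. \tag{9}$$
Let $\Sigma(E)=\sum_{a=0}^{v-1}E(e+aB)$. Claim 2 with $\beta=K+e$ reads
$$n(n+1)r_k\ge\Lambda_k-\frac2B\big[nE_k(e)+\Sigma(E_k)\big]+\frac2B\Sigma(E_{k-1}). \tag{10}$$

The trapezoid rule underestimates the integral of a concave function, so
$$B\big[\Sigma(E_k)-E_k(e)/2\big]\le\eta_kN'^2/2 .$$
Using $N'/B=v+e/B$, together with (8) and (9),
$$\frac2B\big[nE_k(e)+\Sigma(E_k)\big]\le\Big(v+\frac eB\Big)^2\eta_k+(2n+1)\frac eB\delta_k\le v^2\eta_k+\frac{\delta_k}3 .$$

For the last term of (10), write $E_{k-1}$ as a nonnegative combination of the tents $x\mapsto\min(x,z)-xz/N'$. The tent with peak at $z$ has integral $z(N'-z)/2$. Apply the trapezoid rule with nodes $0,e,e+B,\dots,N'$. It errs only on the cell $[p,q]$ containing $z$, and the error is
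$$\frac{(z-p)(q-z)}2\le\frac{q-p}{N'}\cdot\frac{z(N'-z)}2\le\frac1v\cdot\frac{z(N'-z)}2 .$$
The first inequality holds because $ab/(a+b)$ increases in both $a$ and $b$.

Since $e\le B$, the trapezoid sum of $E_{k-1}$ is at most $B\,\Sigma(E_{k-1})$. Hence
$$\frac2B\Sigma(E_{k-1})\ge\Big(1-\frac1v\Big)\frac{N'^2}{B^2}\,\eta_{k-1}\ge v(v-1)\eta_{k-1}.$$
Substituting both estimates in (10) proves the claim. ∎

The next claim is where the multicast structure of the placement enters. Let
$$p_{k,t}=1-\binom{K-k}{t}\Big/\binom Kt$$
be the fraction of groups of size $t$ that meet $[k]$.

**Claim 4.** *For $k\in\mathcal K$,*
$$1-h_k\le\sum_{t=1}^Kp_{k,t}\,y_t+\frac{kK}{N}\,\delta_1 .$$

*Proof.* Let $U$ be any collection of placement messages. By file symmetry, $H(W_{[N]}\mid U,W_{[j]})$ is convex in $j$. Thus
$$H(U\mid W_{[j]})=N-j-H(W_{[N]}\mid U,W_{[j]})$$
is concave in $j$ and vanishes at $j=N$. It follows that $H(U\mid W_{[K]})\ge\frac{N'}NH(U)$.

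Split $Z_i$ into the messages $U_i$ with $\min S<i$ and the messages $U_i'$ with $\min S=i$. Since $U_i$ is contained in both $Z_i$ and $Z_{[i-1]}$,
$$H(Z_i\mid Z_{[i-1]},W_{[K]})\le H(Z_i\mid W_{[K]})-H(U_i\mid W_{[K]})\le N'(1-h_1)-\frac{N'}N\big[H(Z_i)-H(U_i')\big].$$
Also,
$$H(Z_i)=N-G_1(0)\ge N-Kg_1(1)-N'h_1=N(1-h_1)-K\delta_1 .$$
Combining these gives
$$H(Z_i\mid Z_{[i-1]},W_{[K]})\le\frac{N'}N\big[H(U_i')+K\delta_1\big].$$
Sum over $i\le k$. The left side becomes $N'(1-h_k)$. Each $Y_S$ with $S\cap[k]\neq\emptyset$ occurs in exactly one $U_i'$, so $\sum_{i\le k}H(U_i')\le N\sum_tp_{k,t}y_t$. ∎

### C. Averaging over the number of revealed caches

Set $\Omega_1=1$ and, for $1\le k\le K+1$,
$$\Omega_{k+1}=\Omega_k\,\frac{K-k+2}{K-k+\ell+1},\qquad \omega_k=\Omega_k-\Omega_{k+1}\ge0 .$$
For a fixed $k\in\mathcal K$, we abbreviate
$$m=K-k,\qquad v=v_k=m+1-n,\qquad s=m+\ell+1=v+n+\ell .$$
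Then
$$\omega_k=\Omega_k\frac{\ell-1}s,\qquad \omega_{k+1}=\Omega_k\frac{(\ell-1)(m+2)}{s(s-1)}. \tag{11}$$

Average (5) with weight $\omega_k$ for each $k\in\mathcal K$, and put the remaining weight $\Omega_{K+1}$ on $k=K$. Since every $r_k$ is nonnegative,
$$R_p\ge\sum_{k=1}^K\Omega_k(h_k+\delta_k)+\sum_{k=1}^{K-n}\omega_kr_k .$$
Apply Claim 3, and add the nonpositive terms $\omega_k\Lambda_k/(n(n+1))$ for $K-n<k\le K+1$. Using $\eta_0=0$ and $v_{K-n}=1$ to collect the coefficients of each $\eta_k$, we obtain
$$R_p\ge\mathcal M+\mathcal E, \tag{12}$$
where
$$\mathcal M=\sum_{k=1}^K\Omega_kh_k+\frac1{n(n+1)}\sum_{k=1}^{K+1}\omega_k\Lambda_k,$$
$$\mathcal E=\sum_{k=1}^K\Omega_k\delta_k-\frac1{n(n+1)}\sum_{k=1}^{K-n}\Big[\big(\omega_kv_k^2-\omega_{k+1}(v_k-1)(v_k-2)\big)\eta_k+\frac{\omega_k\delta_k}3\Big].$$

The main term $\mathcal M$ is described by the beta-binomial distribution
$$\pi_k=\int_0^1\binom Kk(1-\xi)^k\xi^{K-k}\,\ell\xi^{\ell-1}d\xi=\frac{\ell\,K!\,\Gamma(K-k+\ell)}{(K-k)!\,\Gamma(K+\ell+1)},\qquad 0\le k\le K .$$
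Given $\xi$, the variable $K-k$ is binomial with parameters $(K,\xi)$, so $1-p_{k,t}$ has mean $\xi^t$. Consequently,
$$\sum_k\pi_kp_{k,t}=\frac t{t+\ell},\qquad \sum_k k\pi_k=\frac K{\ell+1},\qquad \pi_0=\frac\ell{K+\ell}. \tag{13}$$

**Claim 5.** $\displaystyle \mathcal M=\theta-A\sum_{k=1}^K\pi_k(1-h_k)$.

*Proof.* For $k\in\mathcal K$, the coefficient of $h_k$ in $n(n+1)\mathcal M$ is
$$n(n+1)\Omega_k+\omega_kv(v+2n+1)-\omega_{k+1}v(v-1).$$
By (11) and the identity $v(v+2n+1)=(m+1)(m+2)-n(n+1)$, this equals
$$\frac{\Omega_k(m+2)}{s(s-1)}\Big[(m+\ell)\big(n(n+1)+(\ell-1)(m+1)\big)-(\ell-1)(m-n)(m-n+1)\Big].$$
The bracket expands to $(m+1)(n+\ell)(n+\ell-1)$. Moreover,
$$\Omega_k\frac{(m+2)(m+1)}{s(s-1)}=\Omega_{k+2}=\prod_{i=m}^K\frac{i+1}{i+\ell}=\frac{K+1}\ell\,\pi_k .$$
Thus the coefficient of $h_k$ in $\mathcal M$ is $A\pi_k$.

The only other term comes from $h_0=1$, and it is $-\omega_1v_1(v_1+1)/(n(n+1))$. By (13), it remains to check that
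$$\frac{AK}{K+\ell}-\frac{(\ell-1)(K-n)(K-n+1)}{(K+\ell)\,n(n+1)}=\theta .$$
After clearing denominators, this is the polynomial identity
$$K(K+1)(n+\ell)(n+\ell-1)-\ell(\ell-1)(K-n)(K-n+1)=n(K+\ell)\big[(K+1)(n+2\ell-1)-\ell(n+1)\big].$$
Both sides are quadratic in $K$, have the same leading coefficient, and agree at $K=-1$ and $K=-\ell$. This proves the identity for $\ell\neq1$, and continuity covers $\ell=1$. ∎

We now show that the gains cover the losses. This is the only step that uses (2). Put
$$\lambda=\min(\ell,n),\qquad \chi=\frac{2n}{3\lambda^2(n+1)}\le1 .$$

**Claim 6.** $\mathcal E\ge\chi\delta_1$.

*Proof.* Fix $k\le K-n$, so that $1\le v\le K-n$. Put $Q=(\ell-1)(v-1)\ge0$ and
$$\Psi=\frac{\omega_kv^2-\omega_{k+1}(v-1)(v-2)}{\Omega_k}.$$
Use (11), together with $m+2=(s-1)-(\ell-2)$ and $(\ell-2)(v-2)=Q-s+n+3$. This gives
$$\Psi=\frac{\ell-1}s\Big[3v-2+\frac{(\ell-2)(v-1)(v-2)}{s-1}\Big]=\frac{\ell-1}s+\frac Qs\Big(2+\frac Q{s-1}\Big)+\frac{(n+2)Q}{s(s-1)}. \tag{14}$$

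We have $Q\le(\lambda-1)(s-1)$. This is immediate if $\ell\le n$. If $\ell>n$, then $v\le K-n$ and (2) give
$$Q-(n-1)(s-1)=v(\ell-n)-n(n+\ell-2)\le\ell(K-2n)-n(K-2)\le0 .$$
Also, $Q\le(\ell+v-2)^2/4\le s(s-1)/4$. Hence (14) yields
$$\Psi\le1+(\lambda-1)(\lambda+1)+\frac{n+2}4=\lambda^2+\frac{n+2}4 .$$

By (8) and $\omega_k\le\Omega_k$, the terms of index $k$ in $\mathcal E$ add up to at least
$$\frac{\Omega_k\delta_k}{n(n+1)}\Big[n^2-\lambda^2+\frac{3n-2}4-\frac13\Big].$$
Since $n\ge2$ and $1\le\lambda\le n$, the bracket is at least
$$\frac23\,(n^2-\lambda^2+1)\ge\frac{2n^2}{3\lambda^2}.$$
These terms therefore contribute at least $\chi\Omega_k\delta_k$. Each index $k>K-n$ contributes $\Omega_k\delta_k\ge\chi\Omega_k\delta_k$. Keeping only $k=1$ proves the claim. ∎

Combining (12), (13) and Claims 4–6, we get
$$R_p\ge\theta-A\sum_t\frac t{t+\ell}\,y_t+\Big(\chi-\frac{AK^2}{(\ell+1)N}\Big)\delta_1 .$$
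Finally,
$$\frac{(n+\ell)(n+\ell-1)}{\ell(\ell+1)}\le\Big(1+\frac n\ell\Big)^2\le\frac{4n^2}{\lambda^2},$$
so
$$\frac{AK^2}{(\ell+1)N}\le\frac{6K^2(K+1)}N\,\chi\le\chi .$$
Since $\delta_1\ge0$, this proves Theorem 2. ∎

### D. From loads to placement cost

For each edge in question, we show that all achievable pairs $(R_o,R_p)$ lie on or above the line through that edge. These lines have negative slope, so $R^*=R_u$ on the edge.

*The first edge.* Take $n=2$ and $\ell=1$ in Theorem 2. By the definition of $t^*$,
$$R_p\ge K-(K+1)\sum_t\frac t{t+1}\,y_t\ge K-\frac{(K+1)t^*}{(t^*+1)Nc_{t^*}}\,R_o .$$
This is the line through $(0,K)$ and $(Nc_{t^*},b_{t^*})$. If $t^*=K$, as happens for $\alpha=0$, there are no other edges.

*The later edges.* Let $t^*<n\le K$, and suppose that $t=n-1$ satisfies (1). First let $0<\alpha<1$. The function $\phi(t)=t/c_t$ is increasing and strictly concave. Write the affine function that agrees with it at $n-1$ and $n$ as $\zeta(t+\ell)$, where $\zeta>0$. Then
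$$\frac t{t+\ell}\le\zeta c_t\qquad(t\in\mathcal K), \tag{15}$$
with equality exactly for $t\in\{n-1,n\}$. The parameter $\ell$ is determined by
$$1-\frac1{n+\ell}=\Big(1-\frac1n\Big)^{1-\alpha}.$$

The function $t^{1-\alpha}/(t+1)$ is unimodal, and $t^*$ is its largest maximizer on $\mathcal K$. Thus $\phi(n)/(n+1)<\phi(n-1)/n$, which is equivalent to $\ell>1$. Bernoulli's inequality gives $(1-1/n)^{1-\alpha}<1-(1-\alpha)/n$. Together,
$$1<\ell<\frac{\alpha n}{1-\alpha}. \tag{16}$$

Condition (1) with $t=n-1$ is the same as $\alpha(K-2n)\le(1-\alpha)(K-2)$. With (16), it implies (2). Theorem 2 and (15) now give
$$R_p+\frac{A\zeta}N\,R_o\ge\theta. \tag{17}$$
By (4), the schemes of types $n-1$ and $n$ both lie on this line.

If $\alpha=1$, condition (1) says that $K\le2n$, so (2) holds for every $\ell$. Letting $\ell\to\infty$ in (3) and (4) gives the required line.

Condition (1) persists as $t$ increases, and it holds for every $t$ when $\alpha\le1/2$. This proves both parts of Theorem 1. ∎

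We can now solve the problem of [3] over all codes. As in [3], let $\gamma_t=\frac{K-t}{t^\alpha(t+1)N}$.

**Corollary 1.** *Let $\alpha\le1/2$ and $N\ge6K^2(K+1)$. Then*
$$P^*=\begin{cases}\dfrac{KNc_{t^*}}{Nc_{t^*}+K-b_{t^*}}, & \rho\ge\gamma_{t^*},\\[3mm] \dfrac{N(c_{t+1}b_t-c_tb_{t+1})}{N(c_{t+1}-c_t)+b_t-b_{t+1}}, & \gamma_{t+1}\le\rho<\gamma_t,\quad t^*\le t<K .\end{cases}$$
*In particular, the linear program of [3] attains the optimum over all codes.*

*Proof.* The displayed value is the unique $P$ with $R_u(P)=P$, and it is attained by a scheme of the form considered in [3]. A code with $R_o\le R_p<P$ would give $R^*(P)<P$, contrary to Theorem 1. ∎

The two-type structure found in [3] is also necessary.

**Corollary 2.** *Let $0<\alpha\le1/2$, $N\ge6K^2(K+1)$, $t^*<n\le K$ and $Nc_{n-1}\le C\le Nc_n$. Every achievable pair with $R_o(\boldsymbol y)\le C$ and $R_p=R^*(C)$ has $y_t=0$ for $t\notin\{n-1,n\}$, and $y_{n-1}+y_n=1$.*

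*Proof.* Such a pair meets (17) with equality, so the strictness in (15) gives the first assertion. By (4), Theorem 2 with any parameter $\ell'\in[1,n]$ then reads
$$R_p-b_{n-1}y_{n-1}-b_ny_n\ge\theta(\ell')\,(1-y_{n-1}-y_n).$$
Equality holds at $\ell'=\ell$, which lies in $(1,n)$ by (16). Since $\theta(\ell')$ is strictly decreasing, this forces $y_{n-1}+y_n=1$. ∎

Some condition on $N$ is needed in Theorem 1. For $N=K$, the scheme of [7] unicasts one XOR of size $F/K$ to each user and achieves $(R_o,R_p)=(\rho,K-1)$. For every $\alpha>0$ this lies strictly below the polygon, because
$$R_u(\rho)=K-\frac{(K+1)(t^*)^{1-\alpha}}{K(t^*+1)}>K-1 .$$
We have not tried to optimize the cubic threshold.

## V. Numerical Results

Take $K=10$, $\alpha=1/2$ and $N\ge6600$, so that $t^*=1$. Table I compares the optimum $P^*$ with uncoded delivery, which uses only type $K$ and uncached data. It also lists the lower bound that follows from the case $\ell=1$ of Theorem 2 alone. That bound is tight only on the first edge.

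**Table I.** Peak rate under the constraint $R_o\le R_p$.

| $\rho N$ | Cached types | Bound from $\ell=1$ | Optimum $P^*$ | Uncoded delivery |
|---|---|---|---|---|
| 0.25 | 5 and 6 | 0.435 | 0.605 | 0.733 |
| 1 | 3 and 4 | 1.538 | 1.738 | 2.403 |
| 2 | 1 and 2 | 2.667 | 2.778 | 3.874 |
| 10 | 1 | 6.452 | 6.452 | 7.597 |

Theorem 1 also covers much of the curve above $\alpha=1/2$. For $K=100$ and large enough $N$, it gives the first edge and all edges from type 17 on when $\alpha=0.6$. The corresponding type is 33 when $\alpha=0.75$, and 49 when $\alpha=1$. At $\alpha=1$, these edges are already known for large libraries [9]. For $K=6$, the smallest case that [9] leaves open in the classical model, Theorem 1 gives the whole curve for all $\alpha\le2/3$ and $N\ge1512$.

## VI. Conclusion

For cost exponents $\alpha\le1/2$ and libraries with $N\ge6K^2(K+1)$ files, we determined the exact tradeoff between placement cost and worst case delivery rate with unlimited memory. In this range, coding the placed data does not improve the tradeoff, and the schemes of [3] are optimal among all codes. For $\alpha>1/2$, we did not settle the later edges that violate (1). At $\alpha=1$, these contain the classical open question of whether the Maddah-Ali–Niesen scheme is optimal for large libraries. The smallest library size for which Theorem 1 holds is also unknown.
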